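# Local convergence of the spectral residual method for roots of nonsymmetric positive definite matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

De Abreu and Raydan analyzed the spectral residual (Barzilai–Borwein) iteration for the $p$-th root of a symmetric positive definite matrix, and left the nonsymmetric case open. We study the iteration without line search, in exact arithmetic, from initial guesses that commute with $A$. We prove that it converges locally and R-linearly to the principal square root of every real matrix $A$ whose symmetric part is positive definite. There is no further restriction on the order of $A$ or on its departure from normality. The same holds for the $p$-th root if the symmetric part of $A^{2-2/p}$ is also positive definite. These hypotheses place the spectrum of the Jacobian in the sector $|\arg z|<\pi/4$, and this angle cannot be enlarged, even for normal matrices of order two. The proof rests on an explicit Lyapunov function, which also gives a convergence factor independent of the dimension.

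**Key words:** Matrix $p$-th root, nonsymmetric matrices, residual methods, Barzilai–Borwein step length, Lyapunov functions.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ have no eigenvalues on $(-\infty,0]$, and let $p\ge2$ be an integer. We are concerned with the equation

$$F(X)=X^p-A=0 \tag{1}$$

and its principal solution $X_*=A^{1/p}$, which is a real polynomial in $A$ [7]. A real matrix or operator $L$ will be called *positive definite* (PD) if $\langle h,Lh\rangle>0$ for all $h\neq0$. Symmetry is not part of this definition.

The spectral residual method [9, 10] applies the step length of Barzilai and Borwein [3] to any map $F$ on a Euclidean space $\mathcal E$. For matrices the inner product is $\langle X,Y\rangle=\operatorname{trace}(X^TY)$.

**Algorithm 1** Spectral residual method

1. Choose $X_0\in\mathcal E$ and a real number $\alpha_0\ne0$.
2. For $k=0,1,\dots$, as long as $F(X_k)\neq0$, set
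$$X_{k+1}=X_k-\frac{F(X_k)}{\alpha_k},\qquad S_k=X_{k+1}-X_k,\qquad \alpha_{k+1}=\frac{\langle S_k,F(X_{k+1})-F(X_k)\rangle}{\langle S_k,S_k\rangle}.$$

De Abreu and Raydan [6] applied this method to (1), with $X_0$ commuting with $A$, because it needs matrix products but no factorizations. For symmetric PD matrices they proved local convergence by separating the variables with an orthogonal change of basis. They closed by proposing the study of nonsymmetric matrices.

The convergence theory of Algorithm 1 depends heavily on symmetry. This applies to Raydan's induction over the eigenvalues [13] and to the R-linear rate of Dai and Liao [4]. It also applies to the sharp rates and spectral Lyapunov functions of Yang and Yuan [14, 15]. For nonsymmetric problems, the results in [9, 10, 11] use a line search, and the analysis of the pure method by Dai, Liao and Li [5] concerns linear systems in two unknowns. The obstacle in general is that the eigenvectors are not orthogonal. The number $\alpha_k$ is then no longer an average of eigenvalues, and it can be smaller than all their real parts.

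Our main result, Theorem 3, is the following.

> *If $A$ is PD, then Algorithm 1 converges R-linearly to $A^{1/2}$ from every sufficiently close $X_0$ that commutes with $A$. The same is true for $A^{1/p}$ if $A$ and $A^{2-2/p}$ are PD.*

Theorem 4 shows that the threshold is sharp. For example, the square root is an unstable point of the iteration whenever $A$ is normal and has an eigenvalue with negative real part.

The proof uses a special feature of the setting of [6]. On matrices that commute with $A$, the Jacobian of (1) is both a left multiplication and a right multiplication. With the trace inner product, positivity can therefore be applied twice, once on each side. We show that the resulting second-order inequality can take the place of orthogonal eigenvectors.

Section 2 proves convergence for all Jacobians that satisfy this inequality. Section 3 applies the result to (1), and Section 4 to other equations. Section 5 shows the limits of the hypotheses, and Section 6 contains final remarks.

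## 2 A general analysis for admissible Jacobians

For a linear operator $L$ on $\mathcal E$, define the symmetric operators

$$D=L^2+(L^2)^T,\qquad Q=DL^2+(L^2)^TD. \tag{2}$$

We call $L$ *admissible* if $L$, $D$ and $Q$ are PD. The conditions on $D$ and $Q$ say that, for $h\ne0$, the function $\tau\mapsto\|e^{-\tau L^2}h\|^2$ has negative first derivative and positive second derivative.

The eigenvalues of an admissible operator satisfy $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda^2>0$, so they lie in

$$\Sigma=\{z\ne0:\ |\arg z|<\pi/4\}.$$

Conversely, a normal operator with spectrum in $\Sigma$ is admissible, since in that case $Q=D^2$.

Admissibility is a half-plane version, for $L^2$, of Agler's 2-hypercontractivity [1]. The correspondence between quadratic forms and functions of two variables used below is his hereditary calculus. Adding a multiple of a constraint to a Lyapunov inequality is the S-procedure of control theory; see [12] for its use with iterative methods.

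Let $L$ be admissible, and put

$$\Lambda=\max_{h\ne0}\frac{\langle h,Lh\rangle}{\|h\|^2},\qquad \mu=\min_{h\ne0}\frac{\langle h,L^2h\rangle}{\langle h,Lh\rangle},\qquad \kappa=\kappa(L)=\frac{\Lambda}{\mu}. \tag{3}$$

For symmetric $L$ this is the usual condition number. In general $\kappa\geq1$. Indeed, if $L_s$ and $L_a$ are the symmetric and skew parts of $L$, then
$$\langle h,L^2h\rangle=\|L_sh\|^2-\|L_ah\|^2\le\Lambda\langle h,Lh\rangle.$$

Let $G=\int_0^\infty e^{-\tau L^T}De^{-\tau L}\,d\tau$ be the solution of

$$L^TG+GL=D. \tag{4}$$

The integral shows that the solution of this equation is monotone in its right-hand side. The operator $\mu I$ corresponds to the right-hand side $\mu(L+L^T)\preceq D$. The operator $L+L^T$ corresponds to $D+2L^TL\succeq D$. Hence

$$\mu I\preceq G\preceq L+L^T. \tag{5}$$

Our Lyapunov function is built from $G$. We will write its decrease as an integral of Hermitian forms of order three. The first lemma supplies the weights in that integral, and the second shows that the forms are nonnegative.

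For real $\eta$, put $x=\pi\eta/2$ and

$$\omega_1=\cosh x+2\eta\sinh x,\qquad \omega_2=2\eta\cosh x-\sinh x,\qquad \omega_3=2\cosh x-\sqrt2 .$$

For $z,\zeta\in\Sigma$ we abbreviate

$$s=z+\zeta,\qquad m=z\zeta,\qquad d=z^2+\zeta^2 .$$

All powers are principal.

**Lemma 1** *For $z,\zeta\in\Sigma$,*

$$\frac1{d^2}\Big(s,\ z-\zeta,\ \frac ds\Big)=\int_{\mathbb R}(\omega_1,\ i\omega_2,\ \omega_3)\,z^{-3/2-i\eta}\,\zeta^{-3/2+i\eta}\,\frac{d\eta}{4\sqrt2\cosh\pi\eta}. \tag{6}$$

*Moreover, $\omega_1>0$, $\omega_3>0$, and*

$$5\,\omega_1\omega_3\le3(\omega_1^2-\omega_2^2). \tag{7}$$

**Proof.** We have $\omega_j/\cosh\pi\eta=O((1+|\eta|)e^{-\pi|\eta|/2})$, so the integrals converge locally uniformly on $\Sigma\times\Sigma$. By analytic continuation and homogeneity it suffices to take $z=e^{\xi/2}$ and $\zeta=e^{-\xi/2}$ with $\xi$ real. The three functions on the left of (6) are then

$$\frac{\cosh(\xi/2)}{2\cosh^2\xi},\qquad \frac{\sinh(\xi/2)}{2\cosh^2\xi},\qquad \frac{\cosh(\xi/2)}{2\cosh\xi}-\frac1{4\cosh(\xi/2)} .$$

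We use the classical integrals

$$\int_{\mathbb R}\frac{e^{i\eta\xi}}{\cosh^2\xi}\,d\xi=\frac{\pi\eta}{\sinh(\pi\eta/2)},\qquad \int_{\mathbb R}\frac{e^{i\eta\xi}}{\cosh\xi}\,d\xi=\frac{\pi}{\cosh(\pi\eta/2)},$$

valid for $|\operatorname{Im}\eta|<1$. Replacing $\eta$ by $\eta\mp i/2$ gives

$$\int_{\mathbb R}\frac{e^{i\eta\xi\pm\xi/2}}{\cosh^2\xi}\,d\xi=\frac{\pi(\omega_1\pm i\omega_2)}{\sqrt2\cosh\pi\eta},\qquad \int_{\mathbb R}\frac{e^{i\eta\xi}\cosh(\xi/2)}{\cosh\xi}\,d\xi=\frac{\sqrt2\,\pi\cosh x}{\cosh\pi\eta}.$$

The Fourier transforms of the three functions are therefore $\pi(\omega_1,i\omega_2,\omega_3)/(2\sqrt2\cosh\pi\eta)$. Fourier inversion proves (6).

The positivity of $\omega_1$ and $\omega_3$ is clear. For (7), put $c=4/\pi$, so that $2\eta=cx$. Direct expansion gives

$$3(\omega_1^2-\omega_2^2)-5\omega_1\omega_3=cx\sinh2x-5\cosh2x-2-3c^2x^2+5\sqrt2\,(cx\sinh x+\cosh x).$$

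Write the right side as $\sum_{j\ge0}a_jx^{2j}$. Then

$$a_0=5\sqrt2-7>0,\qquad a_1=2c-10-3c^2+5\sqrt2\,(c+\tfrac12)>0.22,$$

$$a_j=\frac{4^j(jc-5)+5\sqrt2\,(2jc+1)}{(2j)!}\qquad(j\ge2).$$

Since $4c>5$, we have $a_j>0$ for $j\ge4$. Also $a_2>0.15$, $|a_3|<0.021$ and $a_4>0.002$. Thus $a_3^2<4a_2a_4$, so $a_2x^4+a_3x^6+a_4x^8\ge0$. The whole series is therefore positive. $\square$

For a real parameter $v$, define

$$R=\begin{pmatrix}8&-4-3v&2v\\-4-3v&6+4v+2v^2&-2-3v-2v^2\\2v&-2-3v-2v^2&4+4v^2\end{pmatrix},$$

$$N=\begin{pmatrix}0&-4-v&4v\\4+v&0&-2-v-2v^2\\-4v&2+v+2v^2&0\end{pmatrix},\qquad W=\begin{pmatrix}3v-5&-8-2v&6v\\-8-2v&-2+2v-2v^2&6v\\6v&6v&0\end{pmatrix}.$$

**Lemma 2** *If $v\ge-1$ and the real numbers $u,y$ satisfy $0\le5y\le1-u^2$, then the Hermitian matrix $M=R+iuN+yW$ is positive semidefinite.*

**Proof.** The matrix $M$ is affine in $(u,y)$, and the region in question is the closed convex hull of the arc $5y=1-u^2$, $|u|<1$. It suffices to show that $M\succ0$ on this arc.

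With $b=(2+v+2v^2,\ 4v,\ 4+v)^T$, expansion of the determinant gives

$$\det M=\det(R+yW)-u^2\,b^T(R+yW)\,b .$$

Write $\det(R+yW)=\delta_0+\delta_1y+\delta_2y^2+\delta_3y^3$. The coefficients of the polynomials involved are as follows.

| | $1$ | $v$ | $v^2$ | $v^3$ | $v^4$ | $v^5$ |
|---|---:|---:|---:|---:|---:|---:|
| $\delta_0=b^TRb$ | 96 | −32 | 68 | −12 | 12 | 0 |
| $\delta_1$ | −420 | 200 | −111 | 141 | −72 | 12 |
| $\delta_2$ | −216 | −120 | −876 | −420 | 144 | −24 |
| $\delta_3$ | 0 | 0 | −324 | −324 | 72 | 0 |
| $b^TWb$ | −20 | −40 | 103 | 51 | −48 | 12 |

Using $u^2+5y=1$ we obtain

$$\det M=y\,(c_0u^4+c_1u^2y+c_2y^2),$$

where

$$\begin{aligned}
c_0&=80+80v+v^2(126+30v+36v^2),\\
c_1&=484+480v+v^2(899+135v+228v^2)+36v^4(1+v),\\
c_2&=420+400v+v^2(1021-399v+312v^2)+180v^4(1+v).
\end{aligned}$$

The three quadratics in parentheses have negative discriminants. Hence $c_0,c_1,c_2>0$ for $v\ge-1$.

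It follows that $M$ is nonsingular on the connected set $v\ge-1$, $|u|<1$, $5y=1-u^2$, so its inertia is constant there. At $v=u=0$, $y=1/5$, its leading principal minors are $7$, $196/25$ and $84/25$. Thus $M\succ0$ on the whole set. $\square$

We can now prove the inequality on which the analysis rests.

**Lemma 3** *Let $L$ be admissible, $h\in\mathcal E$, $t\ge0$ and $t'>0$. Put $h'=(I-tL)h$ and $g=L^2h$. Then*

$$\begin{aligned}
&\|h'\|^2+\frac t4\langle h,Gh\rangle-\|(I-t'L)h'\|^2-\frac{t'}3\langle h',Gh'\rangle\\
&\qquad\ge\frac{t'^2}{2}\,(t'^2-2tt'+2t^2)\,\big(\|g\|^2-t'\langle g,Lg\rangle\big).
\end{aligned}\tag{8}$$

**Proof.** Replacing $L$ by $t'L$ and $t$ by $t/t'$ replaces $G$ by $t'G$ and $g$ by $t'^2g$. So we may take $t'=1$. The admissible operators form an open set, and both sides of (8) are continuous in $L$. So we may also assume that $L$ is diagonalizable over $\mathbb C$.

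Complexify $\mathcal E$, with the inner product linear in its first argument. Write $h=\sum_jh_j$ with $Lh_j=\lambda_jh_j$. For a function $f$ on $\Sigma\times\Sigma$ let

$$[f]=\sum_{j,l}f(\lambda_j,\overline{\lambda_l})\,\langle h_j,h_l\rangle .$$

In particular $[z^a\zeta^b]=\langle L^ah,L^bh\rangle$. By (2) and (4), with $s$ and $d$ evaluated at $(\lambda_j,\overline{\lambda_l})$,

$$\langle Gh_j,h_l\rangle=\frac ds\,\langle h_j,h_l\rangle,\qquad \langle Qh_j,h_l\rangle=d^2\,\langle h_j,h_l\rangle. \tag{9}$$

Therefore the left side of (8) minus the right side equals $[K]$, where

$$K=(1-ts+t^2m)(s-m)+\frac ds\Big(\frac t4-\frac{1-ts+t^2m}3\Big)+\frac{1-2t+2t^2}{2}\,m^2\Big(\frac s2-1\Big).$$

Set $v=2t-1\ge-1$ and $\phi(z)=(1,z,z^2/2)^T$. We claim that

$$8K=\phi(z)^T\Big(sR+(z-\zeta)N+\frac d{3s}W\Big)\phi(\zeta). \tag{10}$$

Indeed,

$$\begin{aligned}
\phi(z)^TR\phi(\zeta)&=8-(4+3v)s+vd+(6+4v+2v^2)m-\tfrac12(2+3v+2v^2)sm+(1+v^2)m^2,\\
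\phi(z)^TN\phi(\zeta)&=(z-\zeta)\big(4+v-2vs+\tfrac12(2+v+2v^2)m\big),\\
\phi(z)^TW\phi(\zeta)&=3v-5-(8+2v)s+3vd-2(1-v+v^2)m+3vsm .
\end{aligned}$$

Since $s^2=d+2m$ and $(z-\zeta)^2=d-2m$, both sides of (10) reduce to

$$\begin{aligned}
&8s-8(2+v)m+(6+8v+2v^2)sm-4(1+v+v^2)m^2+(1+v^2)sm^2\\
&\qquad+\frac d{3s}\big(3v-5-8(1+v)s-2(1+v)^2m\big).
\end{aligned}$$

For $a=1,2,3$ define the vectors

$$f_a(\eta)=Q^{1/2}\sum_j\phi_a(\lambda_j)\,\lambda_j^{-3/2-i\eta}\,h_j .$$

Combining (6), (10) and the second identity in (9) gives

$$8[K]=\int_{\mathbb R}\ \sum_{a,b=1}^3\Big(\omega_1R+i\omega_2N+\frac{\omega_3}3W\Big)_{ab}\langle f_a,f_b\rangle\ \frac{d\eta}{4\sqrt2\cosh\pi\eta}.$$

By (7), the numbers $u=\omega_2/\omega_1$ and $y=\omega_3/(3\omega_1)$ satisfy the hypothesis of Lemma 2. So the matrix in parentheses is positive semidefinite. The Gram matrix $(\langle f_a,f_b\rangle)$ is positive semidefinite too, and hence so is their entrywise product. The sum of the entries of that product is nonnegative, and thus $[K]\ge0$. $\square$

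The right side of (8) vanishes when $t'$ is the spectral step length

$$\tau(h)=\frac{\|L^2h\|^2}{\langle L^2h,L^3h\rangle}.$$

This leads to the Lyapunov function

$$V(h,t)=\|(I-tL)h\|^2+\frac{2t}7\,\langle h,Gh\rangle .$$

**Lemma 4** *If $L$ is admissible, $h\ne0$ and $t\ge0$, then*

$$V\big((I-tL)h,\ \tau(h)\big)\le\Big(1-\frac1{21\kappa}\Big)V(h,t).$$

**Proof.** Put $h'=(I-tL)h$ and $t'=\tau(h)\ge1/\Lambda$. By (5), $t'\langle h',Gh'\rangle\ge\|h'\|^2/\kappa$. Since $\frac27=\frac13-\frac1{21}$, Lemma 3 gives

$$V(h',t')\le\Big(1-\frac1{21\kappa}\Big)\|h'\|^2+\frac t4\langle h,Gh\rangle .$$

Finally $\frac14=\frac78\cdot\frac27$, and $\frac78\le1-\frac1{21\kappa}$ because $\kappa\ge1$. $\square$

In the statements below, a sequence that terminates at the solution is continued as a constant.

**Theorem 1** *Let $F(X)=L(X-X_*)$ with $L$ admissible. For every $X_0\in\mathcal E$ and every $\alpha_0>0$, Algorithm 1 is well defined and, for $k\ge0$,*

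$$\|X_{k+1}-X_*\|\le\|L\|\,\|L^{-1}\|\Big(1+\frac{\|L\|^2}{\alpha_0^2}\Big)^{1/2}\Big(1-\frac1{21\kappa}\Big)^{k/2}\|X_0-X_*\|.$$

**Proof.** Put $h_k=L^{-1}(X_k-X_*)$ and $t_k=1/\alpha_k$. Then $F(X_k)=L^2h_k$, so

$$h_{k+1}=(I-t_kL)h_k,\qquad t_{k+1}=\tau(h_k)>0 .$$

Lemma 4 yields

$$\|h_{k+1}\|^2\le V(h_k,t_k)\le\Big(1-\frac1{21\kappa}\Big)^kV(h_0,t_0).$$

The upper bound in (5) gives $V(h_0,t_0)\le\|h_0\|^2+t_0^2\|Lh_0\|^2$, and the estimate follows. $\square$

For symmetric $L$ the worst-case factor per step is $(\kappa-1)/(\kappa+1)$ [14]. The order $1/\kappa$ in Theorem 1 therefore cannot be improved.

**Theorem 2** *Let $F$ be continuously differentiable near a zero $X_*$, and let $L=F'(X_*)$ be admissible. For every $\alpha_0\neq0$ there are $r,C>0$ such that, whenever $\|X_0-X_*\|<r$, Algorithm 1 is well defined and*

$$\|X_k-X_*\|\le C\Big(1-\frac1{22\kappa}\Big)^{k/2}\|X_0-X_*\|\qquad(k\ge0). \tag{11}$$

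**Proof.** Let $\ell=\min_{\|h\|=1}\langle h,Lh\rangle>0$ and $T=[1/(2\Lambda),\,2/\ell]$. Consider one step from $X=X_*+Lh$, $h\ne0$, with step length $t\in T\cup\{1/\alpha_0\}$. Denote the new point by $X_*+Lh^+$ and the new step length by $t^+$.

As $h\to0$ we have $F(X)=L^2h+o(\|h\|)$. Hence the step $S=-tF(X)$ is nonzero, and its direction is $\pm L^2h/\|L^2h\|+o(1)$. Continuity of $F'$ gives $F(X+S)-F(X)=LS+o(\|S\|)$. Thus, uniformly in $t$,

$$h^+=(I-tL)h+o(\|h\|),\qquad t^+=\tau(h)+o(1).$$

Since $\tau(h)\in[1/\Lambda,1/\ell]$, we have $t^+\in T$ for small $h$.

By (5), $V(h,t)$ lies between two positive multiples of $\|h\|^2$, uniformly for $t\in T$. It is quadratic in $h$ and polynomial in $t$. By Lemma 4 there is therefore $\varepsilon>0$ such that

$$V(h^+,t^+)\le\Big(1-\frac1{21\kappa}\Big)V(h,t)+o(\|h\|^2)\le\Big(1-\frac1{22\kappa}\Big)V(h,t)$$

and $t^+\in T$, whenever $t\in T$ and $V(h,t)\le\varepsilon$. This set of pairs $(h,t)$ is thus invariant.

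If $r$ is small, the first step enters this set, with $\|h_1\|=O(\|h_0\|)$. Iterating the last inequality proves (11). $\square$

## 3 Analysis for the p-th root of a nonsymmetric matrix

For a general operator, the condition on $Q$ is an additional assumption. The next lemma shows that it is automatic on a space of commuting matrices. We define $\kappa(J)$ by (3) whenever $J$ and $J^2$ are PD.

**Lemma 5** *Let $J\in\mathbb R^{n\times n}$ and $J^2$ be PD. Let $\mathcal E$ be a nonzero space of real matrices that commute with $J$, such that $J\mathcal E\subset\mathcal E$. Then $L(E)=JE$ is admissible on $\mathcal E$ for the trace inner product, and $\kappa(L)\le\kappa(J)$.*

**Proof.** We have $\langle E,L^jE\rangle=\sum_e e^TJ^je$, where $e$ runs over the columns of $E$. Hence $L$ and $L^2$ are PD, and $\kappa(L)\le\kappa(J)$.

Put $H=J^2+(J^2)^T\succ0$. Then $\langle E,DE'\rangle=\operatorname{trace}(E^THE')$ for $E,E'\in\mathcal E$. Using first $J^2E=EJ^2$ and then the symmetry of $E^THE$, we obtain

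$$\begin{aligned}
\langle E,QE\rangle&=2\operatorname{trace}(E^THJ^2E)=2\operatorname{trace}(E^THEJ^2)\\
&=\operatorname{trace}(E^THEH)=\|H^{1/2}EH^{1/2}\|_F^2 .
\end{aligned}$$

This is positive for $E\ne0$. $\square$

We also need the standard fact that $A^\gamma$ is PD if $A$ is PD and $0<\gamma<1$. It follows from Balakrishnan's formula [2],

$$A^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\sigma^{\gamma-1}(I+\sigma A^{-1})^{-1}\,d\sigma, \tag{12}$$

because sums and inverses of PD matrices are PD.

**Theorem 3** *Let $A\in\mathbb R^{n\times n}$ be PD and let $X_*=A^{1/p}$. If $p>2$, assume also that $A^{2-2/p}$ is PD. For every $\alpha_0\ne0$ there are $r,C>0$ with the following property. If $X_0$ commutes with $A$ and $\|X_0-X_*\|_F<r$, then Algorithm 1 applied to (1) is well defined and satisfies (11) with $\kappa=\kappa(A^{1-1/p})$.*

*If $A$ is also normal, local R-linear convergence holds without assuming that $X_0$ commutes with $A$.*

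**Proof.** Let $\mathcal E$ be the algebra of real matrices that commute with $A$. It contains $X_*$ and is mapped into itself by $F$, so the iteration takes place in $\mathcal E$. Since $X_*$ is a polynomial in $A$, it commutes with every $E\in\mathcal E$. Therefore

$$F'(X_*)E=\sum_{j=0}^{p-1}X_*^jEX_*^{p-1-j}=JE,\qquad J=pA^{1-1/p}.$$

The matrix $J$ is PD by (12). The matrix $J^2=p^2A^{2-2/p}$ is PD by hypothesis; for $p=2$ it equals $4A$. Since $\kappa$ is unchanged by positive scaling, Lemma 5 and Theorem 2 prove the first assertion.

Now let $A$ be normal. Left and right multiplication by $X_*$ are commuting normal operators on $\mathbb R^{n\times n}$, so $F'(X_*)$ is normal on that whole space. Its eigenvalues are $\sum_{j=0}^{p-1}x^jy^{p-1-j}$, where $x$ and $y$ are eigenvalues of $X_*$.

The hypotheses give $(p-1)|\arg x|<\pi/4$, and likewise for $y$. Every term of the sum thus lies in the convex cone $\Sigma$. Hence $F'(X_*)$ is admissible on $\mathbb R^{n\times n}$, and Theorem 2 applies there. $\square$

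If $A$ and $A^2$ are PD, then $A^{2-2/p}=(A^2)^{1-1/p}$ is PD by (12), so Theorem 3 holds for every $p$. The matrix $A^{1/2}$ has this property whenever $A$ is PD. Consequently the $p$-th root of any PD matrix reduces to two problems covered by the theorem, through

$$A^{1/p}=\big((A^{1/2})^{1/p}\big)^2 .$$

## 4 Related equations

**The inverse.** Let $A$ and $A^2$ be PD, and let $F(X)=AX-I$. Lemma 5 applies with $J=A$. By Theorem 1, Algorithm 1 converges to $A^{-1}$ from every $X_0$ that commutes with $A$, for every $\alpha_0>0$. Here the convergence is global, and the bound of Theorem 1 holds with $A$ in place of $L$.

**The logarithm.** Under the same hypotheses, let $F(X)=e^X-A$ and let $X_*$ be the principal logarithm of $A$. For $E$ commuting with $A$ we have $F'(X_*)E=AE$. Theorem 2 gives local convergence from commuting initial guesses.

**Quadratic equations.** The equation $X^2+BX+C=0$ was treated in [6] for symmetric commuting coefficients. Symmetry can now be dropped. Suppose that $BC=CB$ and that $B^2-4C$ is PD, and put

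$$J=(B^2-4C)^{1/2},\qquad X_*=\tfrac12(J-B).$$

On the algebra of matrices that commute with both $B$ and $C$, the Jacobian at the solution $X_*$ is $E\mapsto(2X_*+B)E=JE$. Lemma 5 and Theorem 2 give local convergence within that algebra.

**Complex variables that separate.** Consider $f_j(x_j)=0$, $1\le j\le n$, where $f_j$ is holomorphic near a zero $r_j$. Viewed on $\mathbb R^{2n}$, the Jacobian is normal. Theorem 2 therefore applies if $f_j'(r_j)\in\Sigma$ for all $j$. This is the complex counterpart of the condition $f_j'(r_j)>0$ in [6].

## 5 Sharpness of the hypotheses

We first show that the angle $\pi/4$ is a limit of the method itself.

**Theorem 4** *Let $A$ be real and normal, with no eigenvalues on $(-\infty,0]$. Suppose that $X_*=A^{1/p}$ has an eigenvalue $x$ with*

$$|\operatorname{Im}x^{p-1}|>|\operatorname{Re}x^{p-1}|.$$

*Then there is a neighborhood of $X_*$ with the following property. There are real $X_0$, commuting with $A$ and arbitrarily close to $X_*$, from which Algorithm 1 either breaks down or leaves that neighborhood, for every $\alpha_0\ne0$.*

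**Proof.** The eigenvalue $x$ is not real. Let $P$ be its orthogonal eigenprojector, and put $E_c=cP+\overline c\,\overline P$ for $c\in\mathbb C$. These matrices are real and commute with $A$. Moreover,

$$F(X_*+E_c)=E_{(x+c)^p-x^p},\qquad \langle E_c,E_{c'}\rangle=2\operatorname{rank}(P)\operatorname{Re}(c\,\overline{c'}).$$

Let $\Delta(c,c')$ be the divided difference of $c\mapsto(x+c)^p$. From $X_0=X_*+E_{c_0}$ the iterates are $X_k=X_*+E_{c_k}$, where

$$c_{k+1}=\Big(1-\frac{\Delta(c_k,0)}{\alpha_k}\Big)c_k,\qquad \alpha_{k+1}=\operatorname{Re}\Delta(c_k,c_{k+1}).$$

Since $\Delta(0,0)=px^{p-1}$, there are $\rho,\beta>0$ and $\theta>1$ such that

$$|\operatorname{Re}\Delta(c,c')|\le\beta,\qquad |\operatorname{Im}\Delta(c,c')|\ge\theta\beta\qquad\text{for }|c|,|c'|\le\rho .$$

Take any $c_0$ with $0<|c_0|\le\rho$. Then $c_1\ne0$, because $\Delta(c_0,0)$ is not real. If $k\ge1$ and $|c_{k-1}|,|c_k|\le\rho$, then either $\alpha_k=0$ or

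$$|c_{k+1}|\ge\frac{|\operatorname{Im}\Delta(c_k,0)|}{|\alpha_k|}\,|c_k|\ge\theta\,|c_k| .$$

So the iteration breaks down or leaves the disk $|c|\le\rho$. $\square$

For example, let $A$ be the plane rotation through an angle $\psi\in(0,\pi)$. Theorem 3 gives local convergence for

$$\psi<\frac{p\,\pi}{4(p-1)},$$

and Theorem 4 gives instability for all slightly larger angles. For $p=2$ the threshold is $\pi/2$, which is exactly where $A$ ceases to be PD.

For nonnormal matrices, the hypothesis of Theorem 3 cannot be replaced by a condition on the location of the eigenvalues. Take $p=2$ and

$$U=\begin{pmatrix}1&3\\0&1\end{pmatrix},\quad Z=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad A=\begin{pmatrix}U^2&0\\0&U^2\end{pmatrix},\quad X_0=\begin{pmatrix}U&\varepsilon U^{-1}Z\\0&U\end{pmatrix}.$$

All eigenvalues of $A$ equal $1$. The matrix $X_0$ commutes with $A$ and tends to $A^{1/2}$ as $\varepsilon\to0$. The only nonzero blocks of $S_0$ and $F(X_1)-F(X_0)$ are the upper right ones, which are multiples of $Z$ and $UZ$ respectively. Since $\langle Z,UZ\rangle=0$, we get $\alpha_1=0$. The method therefore breaks down for every $\varepsilon\neq0$ and every $\alpha_0\ne0$.

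## 6 Final remarks

For the square root with commuting initial guesses, the local convergence theorem of [6] remains true when symmetry is removed and only positive definiteness is kept. For every $p$, the largest sector about the positive axis that can be allowed for the spectrum of the Jacobian has half-angle $\pi/4$.

The results for roots are local and assume exact arithmetic. For nonnormal $A$ they do not cover perturbations that destroy commutativity, such as rounding errors. We do not know whether Theorem 1 holds when only $L$ and $L^2$ are assumed PD, without the condition on $Q$.
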